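\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ngt}{neg}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sharp end-to-end information contraction in noisy cascades and neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
A deep network with noisy components loses information at every layer. The standard estimate of this loss multiplies the strong data processing constants of the layers. Zhou, Zhuang, Mattina and Whatmough bounded these constants for general discrete channels, and Ordentlich and Polyanskiy determined them exactly. Even the product of the exact constants, however, is usually too large by a factor exponential in the depth. We prove a strong data processing inequality (SDPI) for a whole cascade, with arbitrary processing between the channels. It is tight up to a logarithmic factor for all channels, and it leads to the exact decay rate for every channel. Our key finding for networks of noisy binary neurons is that the best end-to-end contraction ratio equals $\Theta^2$, the squared product of the layers' Dobrushin coefficients, up to a factor independent of the depth and of all the widths. For odd widths, and for layers with Gaussian noise, this factor lies between $1$ and $\pi/2$, and both constants are optimal. For arbitrary widths and misfiring probability $\xi$, its largest value is of order $1/\xi$. We also determine how long a noisy memory can retain a given amount of information.
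\end{abstract}

\section{Introduction}

Analog hardware and biological neurons compute with signals that are disturbed at every stage. The mathematical study of such systems began with von Neumann \cite{vN}. Pippenger \cite{Pip} and Evans and Schulman \cite{ES} proved limits on noisy circuits by following the mutual information from gate to gate. Their tool was a strong data processing inequality (SDPI): a bound $I(X;Z)\le\eta I(X;Y)$ for all Markov chains $X\to Y\to Z$ in which $Y\to Z$ is a given channel $W$. We write $\eta(W)$ for the best constant.

Zhou, Zhuang, Mattina and Whatmough \cite{ZZMW} proved that a finite channel with rows $W_u$ satisfies
\begin{equation}\label{eq:zz}
\eta(W)\le 1-\min_{u\ne v}\Big(\sum_z\sqrt{W_u(z)W_v(z)}\Big)^2 .
\end{equation}
They deduced that a network with layers of $n_1,\dots,n_L$ binary neurons, each misfiring with probability $\xi$, retains at most a fraction
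\begin{equation}\label{eq:zznet}
\prod_{\ell=1}^L\big[1-(4\xi-4\xi^2)^{n_\ell}\big]
\end{equation}
of the information. This also follows from the percolation bound of Polyanskiy and Wu \cite{PW17}. Ordentlich and Polyanskiy \cite{OP} showed that $\eta(W)$ is determined by pairs of inputs. This gives an exact formula and settles the problem for one channel. For a cascade it gives the bound $\prod_\ell\eta(W_\ell)$, which is to our knowledge the best general end-to-end SDPI so far.

The product bound lets each channel see its own most favorable input, and the preceding channels usually cannot supply that input. In this paper we treat the cascade as a whole. Let $\theta(W)$ be the Dobrushin coefficient \cite{Dob}, the largest total variation distance between two rows of $W$. We prove the following.
\begin{itemize}
\item An end-to-end SDPI for arbitrary channels, with a lower bound that matches it up to a logarithm (Theorem~\ref{th:sdpi}).
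\item The exact decay rate per stage for every channel (Theorem~\ref{th:rate}). It is $\max\{\theta^2,\zeta\}$ in place of $\eta(W)$. For a finite channel, $\zeta$ is the largest mass that one row puts on the zeros of another.
\item A replacement for \eqref{eq:zznet} that is sharp at all depths and widths (Theorem~\ref{th:net}). For odd widths, the best contraction ratio lies between $\Theta^2$ and $\frac\pi2\Theta^2$, where $\Theta=\prod_\ell\theta(W_\ell)$.
\end{itemize}
The factor $\pi/2$ is the familiar cost of one hard decision on a weak Gaussian signal. The last result shows that taking a hard majority decision at every layer costs no more than this in total, compared with the best processing.

Several earlier works are close to ours. Niesen, Fragouli and Tuninetti \cite{NFT} proved exponential convergence of the capacity of a cascade with identical relays. Polyanskiy and Wu \cite{PW16} obtained the bound $\theta^L$ for amplitude-constrained Gaussian relays, and introduced the method of composing contraction curves along a chain. Nuradha, George and Hirche \cite{NGH} studied such curves for hockey-stick divergences under sequential composition, and we use one of their inequalities in Lemma~\ref{lem:comp}. Local privacy inequalities \cite{DJW,DR} bound an output divergence by a multiple of the squared total variation at the input. With Dobrushin's inequality, they already give the rate $\theta^2$ when the $\chi^2$-divergences between rows are bounded. That argument excludes channels whose rows have different supports, and for a layer of neurons its constant grows exponentially with the width. Our results remove both restrictions.

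Section~\ref{sec:def} fixes the notation. Section~\ref{sec:sdpi} proves the SDPI and evaluates it for particular layers. Sections~\ref{sec:nn} and~\ref{sec:ca} treat neural networks and cellular automata, and Section~\ref{sec:con} lists what remains open.

\section{Definitions and notations}\label{sec:def}

Alphabets are standard Borel spaces, and logarithms are natural. A channel $W$ is a Markov kernel, and $W_u$ is its output law on input $u$.

\begin{definition}
A cascade of the channels $W_1,\dots,W_L$ is a Markov chain
\[
X\to Y_1\to Z_1\to Y_2\to\cdots\to Y_L\to Z_L
\]
in which $Y_\ell\to Z_\ell$ is $W_\ell$. The channels $Z_\ell\to Y_{\ell+1}$ are arbitrary and are called relays. The end-to-end contraction ratio is
\[
\eta(W_1,\dots,W_L)=\sup\frac{I(X;Z_L)}{I(X;Y_1)},
\]
where the supremum is over all relays and all laws of $(X,Y_1)$ with $0<I(X;Y_1)<\infty$.
\end{definition}

\begin{definition}
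A test pair of $W$ is a pair $(a,b)=(W_v(S),W_u(S))$ with $a\le b$, where $u,v$ are inputs and $S$ is a measurable set of outputs. With suprema over test pairs, let
\[
\theta(W)=\sup\,(b-a),\qquad \psi_W(y)=\sup\,\{(b-a)y-a\}\quad(y\ge0).
\]
\end{definition}

The curve $\psi_W$ is convex, nondecreasing and continuous, and $\psi_W(0)=0$. Hence $\zeta(W)=\lim_{y\downarrow0}\psi_W(y)/y$ exists, and
\begin{equation}\label{eq:slopes}
\zeta(W)\,y\le\psi_W(y)\le\theta(W)\,y\le y .
\end{equation}
For a finite channel, $\psi_W(y)=\max_{u,v}\sum_z\big(yW_u(z)-(1+y)W_v(z)\big)_+$. If $\alpha$ is the smallest positive transition probability, it follows that
\begin{equation}\label{eq:zeta}
\psi_W(y)=\zeta(W)\,y\ \text{ for }y\le\alpha,\qquad
\zeta(W)=\max_{u,v}\sum_{z:\,W_v(z)=0}W_u(z).
\end{equation}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The function $U=\phi\circ\Phi^{-1}$ is strictly concave on $[0,1]$, vanishes at $0$ and $1$, and has derivative $-\Phi^{-1}$.

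We use two models of a noisy layer. A \emph{Gaussian layer} adds standard Gaussian noise to an activation vector confined to a subset of $\mathbb R^n$ of diameter $D<\infty$. It has $\theta=2\Phi(D/2)-1$. A \emph{binary layer} of width $n$ flips each of $n$ bits independently with probability $\xi\in(0,\frac12)$. Its output laws on any two inputs are obtained from those on $1^n$ and $0^n$ by a common random map: relabel the coordinates where the inputs differ and resample the others. Let $P=\mathrm{Bin}(n,1-\xi)$ and $Q=\mathrm{Bin}(n,\xi)$. By the Neyman--Pearson lemma, all test pairs of the layer lie in the convex hull of the threshold pairs
\begin{equation}\label{eq:thr}
\big(Q\{k,\dots,n\},\,P\{k,\dots,n\}\big),\qquad 0\le k\le n+1 .
\end{equation}
Its Dobrushin coefficient is therefore $\theta_n=\sum_{k>n/2}(P(k)-Q(k))$.

\section{A Strong Data Processing Inequality for cascades of general noisy channels}\label{sec:sdpi}

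This section proves the SDPI of Theorem~\ref{th:sdpi} and two explicit consequences, Theorems~\ref{th:rate} and~\ref{th:pi}. Propositions~\ref{pr:gauss}--\ref{pr:all} then treat individual layers.

\begin{theorem}\label{th:sdpi}
\textbf{End-to-end SDPI.}
For arbitrary channels $W_1,\dots,W_L$, let
\[
\Psi=\psi_{W_L}\circ\cdots\circ\psi_{W_1},\qquad M=\sup_{y\ge0}\frac{\Psi(y)}{(y+\frac12)^2}.
\]
Then
\begin{equation}\label{eq:main}
M\le\eta(W_1,\dots,W_L)\le\int_0^\infty\frac{\Psi(y)}{(y+\frac12)^3}\,dy\le M\log\frac{2e}{M},
\end{equation}
where the last term is $0$ if $M=0$. If $W_L$ has $m$ output letters, then also $\eta(W_1,\dots,W_L)\le2mM$.
\end{theorem}

The proof needs two lemmas. For a channel $K$ and inputs $u,v$, put
\[
R_t=tK_u+(1-t)K_v\quad(t\in\mathbb R),\qquad
J_{u,v}(\beta)=\int\frac{(dK_u-dK_v)^2}{dR_\beta}\quad(0<\beta<1).
\]

\begin{lemma}[\cite{OP}, with {\cite[Appendix B]{PW17}}]\label{lem:op}
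$\eta(K)=\sup_{u,v,\beta}\beta(1-\beta)J_{u,v}(\beta)$.
\end{lemma}

This is stated in \cite{OP} for countable input alphabets. Appendix~\ref{app:op} gives their argument in our setting.

We record two elementary facts about $\beta=\frac12$. If $(a,b)$ is a test pair of $K$ with inputs $u,v$ and $a<b$, then the Cauchy--Schwarz inequality on $S$ and on its complement gives
\begin{equation}\label{eq:test}
\tfrac14J_{u,v}(\tfrac12)\ge\frac{(b-a)^2}{(a+b)(2-a-b)}\ge(b-a)^2 .
\end{equation}
Next, let $Y$ be uniform on $\{u,v\}$, let $Z$ be the output, and let $\tau=(dK_u-dK_v)/(dK_u+dK_v)$ be evaluated at $Z$. Then
\begin{equation}\label{eq:bit}
I(Y;Z)=\E\big[\tfrac{1+\tau}2\log(1+\tau)+\tfrac{1-\tau}2\log(1-\tau)\big]\ge\tfrac12\E\tau^2=\tfrac18J_{u,v}(\tfrac12).
\end{equation}

The second lemma shows that the curves $\psi$ compose exactly. Its upper bound is \cite[Lemma 1]{NGH} in a different normalization.

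\begin{lemma}\label{lem:comp}
Let $K$ be the channel $Y_1\to Z_L$ of a cascade. For each $y\ge0$, the supremum of $\psi_K(y)$ over all relays is $\Psi(y)$.
\end{lemma}

\begin{proof}
For a signed measure $\nu$ of total mass one, let $\ngt\nu=\sup_S(-\nu(S))$ be its negative mass. By definition,
\[
\psi_W(y)=\sup_{u,v}\ngt\big((1+y)W_v-yW_u\big).
\]
If $\ngt\nu=y$, then $\nu=(1+y)\nu_0-y\nu_1$ for probability measures $\nu_0,\nu_1$. Its image $\nu W$ is an average of the measures $(1+y)W_v-yW_u$. Since $\ngt$ is convex, $\ngt(\nu W)\le\psi_W(\ngt\nu)$. In particular, no relay increases the negative mass. Following $(1+y)\delta_v-y\delta_u$ through the cascade gives $\psi_K\le\Psi$.

Conversely, take a test pair $(a_\ell,b_\ell)$ of each $W_\ell$, arising from $u_\ell,v_\ell,S_\ell$. Let relay $\ell$ send $u_{\ell+1}$ if $Z_\ell\in S_\ell$ and $v_{\ell+1}$ otherwise. Then $K$ has the test pair
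\begin{equation}\label{eq:relay}
(a,b)=(F(0),F(1)),\qquad F=F_L\circ\cdots\circ F_1,\quad F_\ell(p)=a_\ell+(b_\ell-a_\ell)p .
\end{equation}
The map $y\mapsto(b-a)y-a=-F(-y)$ is the composition of the maps $y\mapsto(b_\ell-a_\ell)y-a_\ell$. Choose the pairs in turn so that each value is nonnegative and nearly maximal. By continuity of the curves, the final value comes arbitrarily close to $\Psi(y)$.
\end{proof}

The idea now is to extend the segment between two output laws to a whole line of signed measures. The quantity $J$ is an integral of the negative mass along that line, and Lemma~\ref{lem:comp} controls this mass. Integral representations of this kind are classical; see \cite[Section 3]{PW16} and \cite{Fre}.

\begin{proof}[Proof of Theorem~\ref{th:sdpi}]
For a test pair of $K$ with $a<b$, completing the square gives
\[
(b-a)y-a=(b-a)(y+\tfrac12)-\tfrac{a+b}2\le\frac{(b-a)^2}{2(a+b)}(y+\tfrac12)^2 .
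\]
By \eqref{eq:test} and Lemma~\ref{lem:comp},
\begin{equation}\label{eq:lowM}
M\le\sup_{\text{relays},\,u,\,v}\tfrac14J_{u,v}(\tfrac12).
\end{equation}
With Lemma~\ref{lem:op}, this proves the lower bound.

Now fix the relays and $u,v$. Let $r_t(z)$ be the density of $R_t$ with respect to $K_u+K_v$. It is affine in $t$, with slope $\Delta(z)$, and nonnegative for $t\in[0,1]$. So there is $c=c(z)\ge0$ such that $r_t=\Delta\,(c+t)$ if $\Delta>0$, and $r_t=|\Delta|(c+1-t)$ if $\Delta<0$. The negative part of $r_{-y}$ in the first case, and of $r_{1+y}$ in the second, is $|\Delta|(y-c)_+$. The identity
\begin{equation}\label{eq:hinge}
2\int_0^\infty\frac{(y-c)_+}{(y+\beta)^3}\,dy=\frac1{c+\beta}
\end{equation}
and Tonelli's theorem give
\begin{equation}\label{eq:J}
J_{u,v}(\beta)=2\int_0^\infty\Big[\frac{\ngt R_{-y}}{(y+\beta)^3}+\frac{\ngt R_{1+y}}{(y+1-\beta)^3}\Big]dy .
\end{equation}
Both numerators are at most $\Psi(y)$ by Lemma~\ref{lem:comp}. The function $\Psi$ is convex and nondecreasing with $\Psi(0)=0$. Hence $\Psi(y)=\int(y-c)_+\,\rho(dc)$ for a measure $\rho$ on $[0,\infty)$. With $q=\beta(1-\beta)\le\frac14$, two more uses of \eqref{eq:hinge} give
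\[
qJ_{u,v}(\beta)\le\int\frac{q(2c+1)}{c^2+c+q}\,\rho(dc)\le\int\frac{\rho(dc)}{2c+1}=\int_0^\infty\frac{\Psi(y)}{(y+\frac12)^3}\,dy .
\]
Lemma~\ref{lem:op} gives the middle inequality of \eqref{eq:main}.

For the last inequality, put $x=y+\frac12$. By \eqref{eq:slopes}, $M\le\frac12$ and $\Psi(y)\le\min\{Mx^2,x\}$. Splitting the integral at $x=1/M$ bounds it by $M\log(2/M)+M$.

Finally, suppose there are $m$ output letters, and take densities with respect to counting measure. Each letter with $\Delta\ne0$ satisfies $|\Delta|(y-c)\le\Psi(y)\le M(y+\frac12)^2$. At $y=2c+\frac12$ this reads $|\Delta|\le4M(c+\frac12)$. The letter contributes $q|\Delta|/(c+\beta')$ to $qJ_{u,v}(\beta)$, where $\beta'$ is $\beta$ or $1-\beta$. Since $q(c+\frac12)\le\frac12(c+\beta')$, this contribution is at most $2M$.
\end{proof}

For binary symmetric channels with crossover probabilities $\xi_\ell$, both $M$ and the integral equal $\prod_\ell(1-2\xi_\ell)^2$. For a single binary layer of any width, the integral equals $\eta(W)$, by \eqref{eq:J} with $u=1^n$ and $v=0^n$. For long cascades of one channel, only the two extreme slopes of $\psi_W$ affect the rate.

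\begin{theorem}\label{th:rate}
\textbf{Exact rate of information decay.}
Let $W$ be any channel with $\theta=\theta(W)>0$, and let $\eta_L$ be the contraction ratio of $L$ copies of $W$. Put $\lambda=\max\{\theta^2,\zeta(W)\}$. Then $\eta_L\ge\lambda^L$ for all $L$, and
\[
\lim_{L\to\infty}\eta_L^{1/L}=\lambda .
\]
If $W$ has $n$ inputs, $m$ outputs and smallest positive entry $\alpha$, then
\[
\lambda^L\le\eta_L\le\frac{2m}{\alpha\theta}\lambda^L,\qquad
\frac{\lambda^L}4\le\sup I(X;Z_L)\le\frac{2m\log n}{\alpha\theta}\lambda^L ,
\]
where the supremum is over all cascades.
\end{theorem}

\begin{proof}
The pair \eqref{eq:relay} has $b-a=\prod_\ell(b_\ell-a_\ell)$. By \eqref{eq:test}, the supremum in \eqref{eq:lowM} is thus at least $\theta^{2L}$. It is also at least $M\ge\Psi(\frac12)\ge\zeta^L/2$. Hence $\eta_L\ge\lambda^L/2$, and \eqref{eq:bit} gives $\sup I(X;Z_L)\ge\lambda^L/4$. Data processing gives $\eta_L^k\ge\eta_{kL}\ge\lambda^{kL}/2$. Letting $k\to\infty$ shows that $\eta_L\ge\lambda^L$.

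For the upper bounds, suppose $\psi_W(y)\le\zeta'y$ on $[0,y_0]$, where $0<y_0\le1$. Put
\[
\lambda'=\max\{\theta^2,\zeta'\},\qquad V(y)=\max\Big\{y,\frac{y^2}{\theta y_0}\Big\}.
\]
We always have $\psi_W(y)^2/(\theta y_0)\le\theta^2V(y)$. If $y\le y_0$, then $\psi_W(y)\le\zeta'V(y)$. If $y>y_0$, then $\psi_W(y)\le\theta y\le\theta y^2/y_0\le\theta^2V(y)$. Thus $V\circ\psi_W\le\lambda'V$. Iterating gives $\Psi\le(\lambda')^LV$, and so $M\le(\lambda')^L/(\theta y_0)$.

Every $\zeta'>\zeta$ is admissible for some $y_0$, so \eqref{eq:main} gives the limit. For a finite channel, \eqref{eq:zeta} allows $\zeta'=\zeta$ and $y_0=\alpha$. We conclude with $\eta_L\le2mM$ and $I(X;Y_1)\le\log n$.
\end{proof}

To compare with the product bound, take a finite channel with positive entries and two rows at distance $\theta$. In the notation of \eqref{eq:bit},
\[
\lambda=(\E|\tau|)^2\le\E\tau^2\le\eta(W).
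\]
The first inequality is strict unless $|\tau|$ is constant. So $\eta(W)^L$ is exponentially loose for every binary layer of width at least two.

The constant in Theorem~\ref{th:rate} is large for wide layers. To remove this dependence, and to allow different layers, we look for one change of variable in which all the curves contract linearly.

\begin{lemma}\label{lem:gauge}
Let $\Gamma$ be an increasing bijection of $[0,\infty)$ with $\Gamma(x)\ge x-\frac12$. Suppose that $\psi_{W_\ell}(\Gamma(x))\le\Gamma(s_\ell x)$ for all $x$ and $\ell$, and put $s=\prod_\ell s_\ell$. Then
\begin{equation}\label{eq:gauge}
\Psi(y)\le\Gamma\big(s\,\Gamma^{-1}(y)\big)\le\Gamma\big(s(y+\tfrac12)\big),\qquad
\eta(W_1,\dots,W_L)\le s^2\int_0^\infty\frac{\Gamma(x)}{x^3}\,dx .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\Psi$ follow by monotonicity and induction. Insert them in \eqref{eq:main} and substitute $x=s(y+\frac12)$. The case $s=0$ is trivial.
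\end{proof}

Define $\sigma(W)$ as the least $s\ge0$ such that every test pair of $W$ satisfies
\begin{equation}\label{eq:sigma}
(b-a)\,U(p)\le s\,U\big(a+(b-a)p\big)\qquad\text{for all }p\in[0,1].
\end{equation}
Taking $p=\frac12$ shows that $\sigma(W)\ge\theta(W)$. Concavity of $U$ shows that $\sigma(W)\le1$, and that for fixed $s$ the pairs satisfying \eqref{eq:sigma} form a convex set.

\begin{theorem}\label{th:pi}
\textbf{Product form of the SDPI.}
For arbitrary channels,
\[
\prod_{\ell=1}^L\theta(W_\ell)^2\le\eta(W_1,\dots,W_L)\le\frac\pi2\prod_{\ell=1}^L\sigma(W_\ell)^2 .
\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:test}, \eqref{eq:relay} and Lemma~\ref{lem:op}. For the upper bound, let $G$ be standard normal and put
\[
\Gamma_0(x)=\E\big(\sqrt{2\pi}\,xG-1\big)_+=\max_{0\le p\le1}\big\{\sqrt{2\pi}\,xU(p)-p\big\}.
\]
The two expressions agree because the term in braces is the expectation of $\sqrt{2\pi}xG-1$ over the upper tail of $G$ of probability $p$. The function $\Gamma_0$ is an increasing bijection of $[0,\infty)$, and $p=\frac12$ gives $\Gamma_0(x)\ge x-\frac12$. For a test pair of $W$, inequality \eqref{eq:sigma} yields
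\[
(b-a)\Gamma_0(x)-a=\max_p\big\{\sqrt{2\pi}\,x(b-a)U(p)-(a+(b-a)p)\big\}\le\Gamma_0(\sigma(W)x).
\]
So Lemma~\ref{lem:gauge} applies with $s_\ell=\sigma(W_\ell)$. Since $\int_0^\infty(cx-1)_+x^{-3}dx=c^2/2$ for $c\ge0$, we have $\int_0^\infty\Gamma_0(x)x^{-3}dx=\pi\,\E G_+^2=\pi/2$.
\end{proof}

We now show that $\sigma=\theta$ for Gaussian layers and for binary layers of odd width. The key step identifies the extremal pairs in \eqref{eq:sigma} with Gaussian measures of translates of a cone in $\mathbb R^3$. We use Ehrhard's inequality \cite{Ehr}: for closed convex sets $A,B\subset\mathbb R^d$ of standard Gaussian measure $\gamma_d$ strictly between $0$ and $1$,
\[
\Phi^{-1}\big(\gamma_d(\tfrac12A+\tfrac12B)\big)\ge\tfrac12\Phi^{-1}(\gamma_d(A))+\tfrac12\Phi^{-1}(\gamma_d(B)).
\]

\begin{lemma}\label{lem:cone}
Let $0<a<b<1$ and $d=\Phi^{-1}(b)-\Phi^{-1}(a)$. Then \eqref{eq:sigma} holds with $s=2\Phi(d/2)-1$.
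\end{lemma}

\begin{proof}
Let $s$ now denote the maximum over $p$ of $(b-a)U(p)/U(a+(b-a)p)$. The ratio vanishes at the endpoints, so the maximum is attained at some $p\in(0,1)$. The point $a+(b-a)p$ is an average of $1,p,0$ with weights $a,b-a,1-b$. Strict concavity of $U$ therefore gives $0<s<1$.

Write $a+(b-a)p=\Phi(x)$. At the maximum, the two sides of \eqref{eq:sigma} have equal derivatives and equal values. This gives
\[
p=\Phi(sx),\qquad b-a=\frac{s\,\phi(x)}{\phi(sx)} .
\]
Consequently $a=A(x)$ and $1-b=A(-x)$, where
\[
A(w)=\Phi(w)-s\,\phi(w)\frac{\Phi(sw)}{\phi(sw)} .
\]
Use $\Phi(w)/\phi(w)=\int_0^\infty e^{wt-t^2/2}dt$ in both terms, and put $\kappa=\sqrt{s^{-2}-1}$. Then
\[
A(w)=\phi(w)\int_0^\infty e^{wt}\big(e^{-t^2/2}-e^{-t^2/(2s^2)}\big)dt
=\int_0^\infty\phi(t-w)\big(1-e^{-\kappa^2t^2/2}\big)dt .
\]
The last factor is the Gaussian measure of a centered planar disc of radius $\kappa t$. Hence $A(w)=\gamma_3(C_w)$ for the convex cone
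\[
C_w=\Big\{g\in\mathbb R^3:\sqrt{g_2^2+g_3^2}\le\kappa(g_1+w)\Big\}.
\]
We have $\frac12C_x+\frac12C_{-x}=C_0$ and $A(0)=(1-s)/2$. Ehrhard's inequality gives
\[
\Phi^{-1}\big(\tfrac{1-s}2\big)\ge\tfrac12\Phi^{-1}(a)+\tfrac12\Phi^{-1}(1-b)=-\tfrac d2 ,
\]
that is, $s\le2\Phi(d/2)-1$.
\end{proof}

\begin{prop}\label{pr:gauss}
\textbf{Gaussian neuron noise.}
Every Gaussian layer has $\sigma=\theta$.
\end{prop}

\begin{proof}
By the Neyman--Pearson lemma, a test pair with $a<b$ has $0<a<b<1$ and $\Phi^{-1}(b)-\Phi^{-1}(a)\le\|u-v\|\le D$. Apply Lemma~\ref{lem:cone}.
\end{proof}

\begin{prop}\label{pr:odd}
\textbf{Binary neuron noise, odd width.}
A binary layer of odd width $n$ has $\sigma=\theta_n$.
\end{prop}

\begin{proof}
By convexity it suffices to verify \eqref{eq:sigma}, with $s=\theta_n$, for a threshold pair $(a,b)$ in \eqref{eq:thr} with $1\le k\le n$. We write this pair as an average of Gaussian pairs, using the normal mixture representation of the logit of a beta variable \cite{BKS}.

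The probability that $\mathrm{Bin}(n,q)\ge k$ is a constant multiple of $\int_0^qw^{k-1}(1-w)^{n-k}dw$. Substitute $w=(1+\tanh z)/2$. Put $j=2k-n-1$, define $t>0$ by $\tanh t=1-2\xi$, and let $f$ be the probability density proportional to $\sech^{n+1}z$. Then
\[
a=\frac1c\int_{-\infty}^{-t}e^{jz}f(z)\,dz,\qquad b=\frac1c\int_{-\infty}^{t}e^{jz}f(z)\,dz,\qquad c=\int_{\mathbb R}e^{jz}f(z)\,dz<\infty .
\]
As $n$ is odd, the majority threshold has $j=0$. Therefore $\theta_n=\int_{-t}^tf$.

The product formula $\cosh z=\prod_{i\ge1}(1+c_iz^2)$, with $c_i=((i-\frac12)\pi)^{-2}$, gives $\sech^{n+1}z=\E\exp(-z^2\sum_ic_iT_i)$. Here the $T_i$ are independent gamma variables of shape $n+1$ and scale $1$. Hence $f=\int f_\omega\,\mu(d\omega)$, where $f_\omega$ is the $N(0,1/\omega)$ density and $\mu$ is a probability measure on $(0,\infty)$.

Define $a_\omega,b_\omega,c_\omega$ as above with $f_\omega$ in place of $f$, and put $\vartheta_\omega=\int_{-t}^tf_\omega=2\Phi(t\sqrt\omega)-1$. The density $e^{jz}f_\omega/c_\omega$ is normal with variance $1/\omega$. So $\Phi^{-1}(b_\omega)-\Phi^{-1}(a_\omega)=2t\sqrt\omega$, and by Lemma~\ref{lem:cone} the pair $(a_\omega,b_\omega)$ satisfies \eqref{eq:sigma} with $s=\vartheta_\omega$. The pair $(a,b)$ is the average of these pairs under the probability measure $(c_\omega/c)\,\mu(d\omega)$. Jensen's inequality gives
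\begin{equation}\label{eq:jensen}
U(a+(b-a)p)\ge\frac{U(p)}c\int h\,d\mu,\qquad
h(\omega)=\frac{c_\omega(b_\omega-a_\omega)}{\vartheta_\omega}=\frac{\int_0^t\cosh(jz)e^{-\omega z^2/2}dz}{\int_0^te^{-\omega z^2/2}dz}.
\end{equation}
The derivative of $h$ is $-\frac12$ times the covariance of the nondecreasing functions $\cosh(jz)$ and $z^2$ under a law on $[0,t]$. So $h$ is nonincreasing, while $\vartheta_\omega$ is increasing. Chebyshev's association inequality gives
\[
c\,(b-a)=\int h\,\vartheta_\omega\,d\mu\le\int h\,d\mu\int\vartheta_\omega\,d\mu=\theta_n\int h\,d\mu .
\]
Together with \eqref{eq:jensen}, this is \eqref{eq:sigma} with $s=\theta_n$.
\end{proof}

For even $n$, every test pair is also a test pair of the layer of width $n+1$, so $\sigma\le\theta_{n+1}$. To recover the exact coefficient $\theta_n$ we need another change of variable. The proof is in Appendix~\ref{app:all}.

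\begin{prop}\label{pr:all}
\textbf{Binary neuron noise, any width.}
Let $y_0=2^{-27}\xi$ and $\Gamma_1(x)=\min\{x,x^3/y_0^2\}$. A binary layer $W$ of any width $n$ satisfies $\psi_W(\Gamma_1(x))\le\Gamma_1(\theta_nx)$ for all $x\ge0$.
\end{prop}

\section{Application to noisy neural networks}\label{sec:nn}

A simply layered network in the sense of \cite{ZZMW} is a feed-forward network without skip connections. It forms a cascade in which $Y_\ell$ and $Z_\ell$ are the activations of layer $\ell$ before and after noise, and $X$ is any part of the input. The weights and activation functions determine the relays. The upper bounds below thus hold for all weights, and they give $I(X;Z_L)\le\eta H(X)$ for discrete $X$.

\begin{theorem}\label{th:net}
\textbf{Sharp information decay in a noisy neural network.}
Let $\eta=\eta(W_1,\dots,W_L)$ and $\Theta=\prod_\ell\theta(W_\ell)$.
\begin{enumerate}
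\item If each layer is Gaussian or binary of odd width, then
\[
\Theta^2\le\eta\le\frac\pi2\,\Theta^2 .
\]
Both constants are optimal at every depth $L$, already for binary layers.
\item If the layers are binary of arbitrary widths, with misfiring probability $\xi$, then
\[
\Theta^2\le\eta\le\frac C\xi\,\Theta^2
\]
for an absolute constant $C$. For each $\xi$, the factor $C/\xi$ cannot be replaced by any number below $1/(\xi(2-\xi))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are in Theorem~\ref{th:pi}. The first upper bound follows from that theorem and Propositions~\ref{pr:gauss} and~\ref{pr:odd}. The second follows from Lemma~\ref{lem:gauge} and Proposition~\ref{pr:all}, because $\int_0^\infty\Gamma_1(x)x^{-3}dx=2/y_0$. This gives $C=2^{28}$, which we have not tried to optimize.

If all widths are one, then $\eta=\Theta^2$. To approach $\pi/2$, give all layers the same odd width $n$, and let every neuron after the first layer take the majority of the previous layer. For $u=1^n$ and $v=0^n$, the channel $K$ of the cascade satisfies
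\[
K_u-K_v=\theta_n^{L-1}(W_u-W_v),\qquad K_u+K_v=W_u+W_v .
\]
Lemma~\ref{lem:op} gives $\eta/\Theta^2\ge\E\tau^2/(\E|\tau|)^2$, where $\tau$ is as in \eqref{eq:bit} for one layer. Here $\tau=\tanh(\frac S2\log\frac{1-\xi}\xi)$, with $S$ the number of ones minus the number of zeros in the output. As $\xi\to\frac12$, the ratio tends to $\E S^2/(\E|S|)^2$ for a sum $S$ of $n$ fair signs. As $n\to\infty$, this tends to $\pi/2$ by the central limit theorem.

Finally, let all widths be two, and let every neuron after the first layer take the AND of the previous layer. In \eqref{eq:relay} we then have $F_\ell(p)=\xi^2+(1-2\xi)p$, with slope $\theta_2$ and fixed point $\xi/2$. So $b-a=\Theta$, while $a$ and $b$ tend to $\xi/2$ as $L\to\infty$. The first inequality of \eqref{eq:test} gives $\liminf_L\eta/\Theta^2\ge1/(\xi(2-\xi))$.
\end{proof}

For binary layers, all the relays in these lower bounds copy one threshold function to every neuron of the next layer. The theorem is therefore sharp within the threshold neuron model of \cite{ZZMW}.

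As a numerical example, take $L=100$ layers of width $3$ with $\xi=\frac14$. The bound \eqref{eq:zznet} is $(37/64)^{100}\approx1.6\times10^{-24}$. The product of the exact constants of \cite{OP} is $(29/56)^{100}\approx2.6\times10^{-29}$. Here $\theta_3^2=121/256$, and Theorem~\ref{th:net} places the true ratio between $2.8\times10^{-33}$ and $4.5\times10^{-33}$.

Once a fixed amount of contraction has occurred, the factor $H(X)$ can be removed as well.

\begin{corollary}\label{cor:free}
In part 1 of Theorem~\ref{th:net}, suppose $\Theta\le\frac12$. Then, for an absolute constant $C'$,
\[
\tfrac12\Theta^2\le\sup I(X;Z_L)\le C'\Theta^2 ,
\]
where the supremum is over all inputs and relays.
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:test}, \eqref{eq:bit} and \eqref{eq:relay}. With $c=\sqrt{2\pi}x$, we have $\Gamma_0(x)=c^3\phi(1/c)\int_0^\infty te^{-t-c^2t^2/2}dt$. So on $(0,\frac32]$, the function $\Gamma_0(x)$ is within absolute constant factors of $x^3e^{-1/(4\pi x^2)}$. Since $\Theta^{-2}\ge4$ and $e^{-1/(4\pi x^2)}=O(x^6)$, it follows that $\Gamma_0(\Theta x)=O(\Theta^3\Gamma_0(x)^3)$ there.

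By \eqref{eq:gauge}, $\Psi(y)=O(\Theta^3y^3)$ for $y\le1$, and $\Psi(y)\le\Gamma_0(\frac32\Theta y)$ for $y\ge1$. Then \eqref{eq:J} gives $J_{u,v}(\beta)\le4\int_0^\infty\Psi(y)y^{-3}dy=O(\Theta^2)$. By data processing, convexity of relative entropy and \eqref{eq:taylor} below,
\[
I(X;Z_L)\le\sup_{u,v}D(K_u\|K_v)=\sup_{u,v}\int_0^1(1-\beta)J_{u,v}(\beta)\,d\beta=O(\Theta^2).\qedhere
\]
\end{proof}

\section{Application to fault-tolerant cellular automata}\label{sec:ca}

In the memory model of \cite{ZZMW}, a uniform bit $X$ is stored in $n$ cells. At each time step every cell flips independently with probability $\xi$, and an arbitrary local or global update rule is applied. Running the memory for $T$ steps gives a cascade of $T$ binary layers. For $0<\varepsilon\le\frac12$, let $T(\varepsilon)$ be the largest $T$ for which some encoding and update rules achieve $I(X;Z_T)\ge\varepsilon$, or zero if there is none.

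\begin{corollary}
Let $c=\pi/2$ if $n$ is odd, and $c=C/\xi$ if $n$ is even. Then
\[
\Big\lfloor\frac{\log(1/\varepsilon)-\log2}{2\log(1/\theta_n)}\Big\rfloor\le T(\varepsilon)\le\frac{\log(1/\varepsilon)+\log(c\log2)}{2\log(1/\theta_n)} .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:net} gives $I(X;Z_T)\le c\,\theta_n^{2T}\log2$. Repetition with strict majority updates achieves $I(X;Z_T)\ge\theta_n^{2T}/2$, by \eqref{eq:test}, \eqref{eq:bit} and \eqref{eq:relay}.
\end{proof}

The relaxation time bounds of \cite{ZZMW} differ by a factor of two in the exponent of their growth with $n$. That gap can already be closed with the estimate $1-\theta_n=(4\xi-4\xi^2)^{n/2+O(\log n)}$ of \cite{PW17}. The corollary gives, in addition, the exact coefficient of $\log(1/\varepsilon)$, with numerators that differ by a constant independent of $n$. For odd $n$, no update rule retains more than $\pi\log2<2.18$ times the information kept by majority voting, at any time and any noise level.

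\section{Conclusion}\label{sec:con}

Single-channel contraction constants lose a fixed factor at each stage when they are multiplied. The curves $\psi_W$ compose without loss, and converting them to mutual information only once gives a nearly tight SDPI for every cascade. This determines the decay rate for every channel. For noisy neural networks it determines the contraction ratio up to a factor independent of depth and width.

Some questions remain. For general channels with large output alphabets, the bounds in Theorem~\ref{th:sdpi} differ by a logarithm. For even widths we know the best constant only up to an absolute factor. Networks with skip connections are not covered by our bounds for layers.

\appendices

\section{Proof of Lemma~\ref{lem:op}}\label{app:op}

Let $\eta'$ be the supremum in the lemma. Taylor's formula for $r\log r$ and Tonelli's theorem give, for $p,q\in[0,1]$,
\begin{equation}\label{eq:taylor}
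D(R_p\|R_q)=\int_q^p(p-\beta)J_{u,v}(\beta)\,d\beta .
\end{equation}
For a noiseless channel and $u\ne v$, we have $J_{u,v}(\beta)=1/(\beta(1-\beta))$. So $D(PK\|QK)\le\eta'D(P\|Q)$ for input laws $P,Q$ supported on the same two points.

For general $P\ll Q$ with $P\ne Q$, put $f=dP/dQ-1$ and $c=\int f_+\,dQ$. On the set where $f(u)>0\ge f(v)$, define
\[
\mu(du,dv)=\frac{f(u)-f(v)}c\,Q(du)Q(dv),\qquad
Q_{uv}=\frac{f(u)\delta_v-f(v)\delta_u}{f(u)-f(v)},\qquad P_{uv}=(1+f)Q_{uv}.
\]
All three are probability measures. Moreover $Q=\int Q_{uv}\,d\mu$, $P=\int P_{uv}\,d\mu$ and $D(P\|Q)=\int D(P_{uv}\|Q_{uv})\,d\mu$. Joint convexity of relative entropy now gives $D(PK\|QK)\le\eta'D(P\|Q)$. Apply this to $P_{Y|X=x}$ and $P_Y$, and average over $x$, to obtain $\eta(K)\le\eta'$.

Conversely, let $X$ be a fair sign, and let $Y=u$ with conditional probability $\beta+\epsilon X$ and $Y=v$ otherwise. By \eqref{eq:taylor} and continuity of $J_{u,v}$, the ratio $I(X;Z)/I(X;Y)$ tends to $\beta(1-\beta)J_{u,v}(\beta)$ as $\epsilon\to0$. \qed

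\section{Proof of Proposition~\ref{pr:all}}\label{app:all}

Write $\theta=\theta_n$, $\psi=\psi_W$ and $r=(1-\xi)/\xi$. With the binomial laws $P,Q$ of Section~\ref{sec:def}, put
\[
E(g)=\sum_k\big(P(k)-gQ(k)\big)_+\qquad(g>0).
\]
This function is nonincreasing, $E(1)=\theta$, and $\psi(y)=yE(1+1/y)$. We first show that
\begin{equation}\label{eq:small}
\psi(y)\le\theta^3y\qquad\text{for }y\le y_1:=2^{-24}\xi .
\end{equation}
It suffices to find $g\le2^{24}/\xi$ with $E(g)\le\theta^3$.

\emph{Case $r\ge8$.} We have
\[
1-E(g)=(\xi(1-\xi))^{n/2}\sum_k\binom nk\min\{r^{k-n/2},\,g\,r^{n/2-k}\}.
\]
Let $B=(\xi(1-\xi))^{n/2}\binom n{\lfloor n/2\rfloor}$. For even $n$, summing geometric series gives $1-\theta\le B\frac{r+1}{r-1}\le\frac97B$. The term $k=\frac n2+1$ alone gives $1-E(8r)\ge\frac{8n}{n+2}B\ge4B$. For odd $n$, we get $1-\theta\le\frac{2\sqrt r}{r-1}B\le\frac27B\sqrt r$, and the term $k=\frac{n+1}2$ gives $1-E(8r)\ge B\sqrt r$. In both cases
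\[
E(8r)\le1-3(1-\theta)\le\theta^3 .
\]

\emph{Case $r<8$.} For $i\in\mathbb Z$, let
\[
e_i=E(r^{2i})=\sum_kP(k)\big(1-r^{n+2(i-k)}\big)_+ .
\]
This is a convolution of two log-concave sequences without internal zeros, one of them finitely supported. It is therefore log-concave \cite{Hog}. Choose $i\ge1$ with $g=r^{2i}\in[8,64)$. Log-concavity gives $e_{-i}^4e_{4i}\le e_0^5=\theta^5$. The symmetry $P(k)=Q(n-k)$ and the weighted inequality of arithmetic and geometric means give
\[
e_{-i}=1-\frac{1-e_i}g\ge e_i^{1/g}\ge e_{4i}^{1/8}.
\]
Hence $E(g^4)=e_{4i}\le\theta^{10/3}\le\theta^3$, with $g^4<2^{24}$. This proves \eqref{eq:small}.

We turn to larger $y$. Proposition~\ref{pr:odd} and the remark after it give $\sigma(W)\le\theta_{n+1}\le\theta_n+\theta_1\le2\theta$, since total variation is subadditive on products. From $(t-1)_+\le\frac4{27}t_+^3$ and $\E G_+^3=2/\sqrt{2\pi}$ we get $\Gamma_0(x)\le\frac{16\pi}{27}x^3$. So for $y\ge1$, inequality \eqref{eq:gauge} for one layer gives
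\[
\psi(y)\le\Gamma_0(3\theta y)\le64\,\theta^3y^3 .
\]
For $y\le1$, convexity gives $\psi(y)\le y\psi(1)\le64\,\theta^3y$. Thus $\psi(y)\le64\,\theta^3y^3/y_1^2=\theta^3y^3/y_0^2$ for all $y\ge y_1$. Combining this with \eqref{eq:slopes} and \eqref{eq:small},
\[
\psi(y)\le\min\big\{\theta y,\ \theta^3y\max\{1,y/y_0\}^2\big\}\qquad\text{for all }y\ge0 .
\]
For $y=\Gamma_1(x)$ we have $y\le x$ and $y\max\{1,y/y_0\}^2=x^3/y_0^2$. The right side is therefore at most $\Gamma_1(\theta x)$. \qed

\begin{thebibliography}{99}
\bibitem{vN} J. von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}. Princeton Univ. Press, 1956.
\bibitem{Pip} N. Pippenger, ``Reliable computation by formulas in the presence of noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{ES} W. S. Evans and L. J. Schulman, ``Signal propagation and noisy circuits,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
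\bibitem{ZZMW} C. Zhou, Q. Zhuang, M. Mattina, and P. N. Whatmough, ``Information contraction in noisy binary neural networks and its implications,'' arXiv:2101.11750, 2021.
\bibitem{PW17} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp. 211--249.
\bibitem{OP} O. Ordentlich and Y. Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022; arXiv:2010.01987.
\bibitem{Dob} R. L. Dobrushin, ``Central limit theorem for nonstationary Markov chains. I,'' \emph{Theory Probab. Appl.}, vol. 1, 1956.
\bibitem{NFT} U. Niesen, C. Fragouli, and D. Tuninetti, ``On capacity of line networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{PW16} Y. Polyanskiy and Y. Wu, ``Dissipation of information in channels with input constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016; arXiv:1405.3629.
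\bibitem{NGH} T. Nuradha, I. George, and C. Hirche, ``Non-linear strong data-processing for quantum hockey-stick divergences,'' arXiv:2512.16778, 2025.
\bibitem{DJW} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. FOCS}, 2013.
\bibitem{DR} J. C. Duchi and F. Ruan, ``The right complexity measure in locally private estimation: It is not the Fisher information,'' arXiv:1806.05756, 2018.
\bibitem{Fre} P. E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol. 7, 2023.
\bibitem{Ehr} A. Ehrhard, ``Sym\'etrisation dans l'espace de Gauss,'' \emph{Math. Scand.}, vol. 53, 1983.
\bibitem{BKS} O. Barndorff-Nielsen, J. Kent, and M. S{\o}rensen, ``Normal variance-mean mixtures and $z$ distributions,'' \emph{Int. Stat. Rev.}, vol. 50, 1982.
\bibitem{Hog} S. G. Hoggar, ``Chromatic polynomials and logarithmic concavity,'' \emph{J. Combin. Theory Ser. B}, vol. 16, 1974.
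\end{thebibliography}
\end{document}
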